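\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\proj}{\mathrm{proj}_{\mathcal{C}}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bg}{\bm{g}}
\newcommand{\bh}{\bm{h}}
\newcommand{\bb}{\bm{b}}
\newcommand{\be}{\bm{e}}
\newcommand{\bxi}{\bm{\xi}}

\title{A Short Convergence Proof for Price Optimization\\
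with Decision-dependent Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A seller who changes a price also changes the distribution of demand.
Hikima and Takeda proposed an accelerated projected stochastic gradient method for the resulting non-convex problem.
Their main theorem is an $O(1/N)$ bound on the expected squared gradient mapping, obtained from the analysis of Ghadimi and Lan.
We give a short, self-contained proof that evaluates one projection inequality at two points and sums the result.
It never uses the update rule of the momentum sequence.
The theorem needs one correction: the result of Ghadimi and Lan requires a Lipschitz gradient, and this hypothesis is missing from the statement.
We show by counterexample that the theorem is false without it.
With it, we obtain the full bound for the same algorithm and parameters, with one term removed and a smaller noise constant.
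Under the printed assumptions alone, the same proof gives the bound up to an explicit additive term.
\end{abstract}

\section{Introduction}

Pricing problems differ from standard stochastic programs in that the decision affects the distribution of the random demand.
\citet{HT} modeled this by minimizing $F(\bx):=\E_{\bxi\sim D(\bx)}[f(\bx,\bxi)]$ over a compact convex set $\cC$.
They combined a score-function gradient estimator with the accelerated method of \citet{GL}.
Their main theorem \citep[Theorem~10]{HT}\footnote{All numbering and all our comments refer to the arXiv version of that paper.} states that, with iteration limit $N$, the output $\by_R$ satisfies
\begin{equation}\label{eq:HT}
\E\big[\|\cG(\by_R,\beta)\|^2\big]
\le 96L_{Ef}\left[\frac{4L_{Ef}\|\bx_0-\bx^*\|^2}{N(N+1)(N+2)}
+\frac{L_{Ef}(\|\bx^*\|^2+H^2)+2\tilde D^2}{N}\right].
\end{equation}
Here $\cG$ is the gradient mapping, $\bx^*$ is an optimal solution, $H$ bounds the norm on $\cC$, $\tilde D$ controls the batch sizes, $L_{Ef}$ is a constant of the problem, and $\beta=1/(2L_{Ef})$.

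The existing proof has two layers.
Five lemmas establish properties of the estimator, and \citep[Corollary~6]{GL} then supplies the convergence argument.
That argument couples the two projections made in each iteration, so that function values and distances to $\bx^*$ telescope together.

We show that the coupling is unnecessary for \eqref{eq:HT}.
On a compact set, the momentum displaces the $k$th iterate by only $O(1/k)$.
The inequality for an ordinary projected gradient step charges the \emph{square} of this displacement, which is small enough to be bounded directly.
One of the two projections therefore drops out of the analysis.
The whole proof consists of two short lemmas and one sum.
It uses only elementary calculus and probability, dominated convergence, and two basic properties of the Euclidean projection.

The theorem cannot be proved exactly as printed, because it is false.
\citet[Lemma~8]{HT} show that $L_{Ef}$ bounds the \emph{norm} of $\nabla F$, but their proof then uses $L_{Ef}$ as a \emph{Lipschitz modulus} of $\nabla F$.
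We give two counterexamples, one of them within their multiproduct pricing model.
Our Theorem~\ref{thm:main} holds under the printed assumptions and contains an additive term that measures the failure of this Lipschitz property.
When the property holds, the term vanishes and we obtain \eqref{eq:HT} for every $N$, together with the stated iteration complexity.

\paragraph{Notation}
Vectors are set in bold, $\|\cdot\|$ is the Euclidean norm, and $[N]:=\{1,\dots,N\}$.
We write $\by_k$ and $\bz_k$ for the iterates called $\bx_k^{md}$ and $\bx_k^{ag}$ in \citep{HT,GL}.

\section{Related Works}

\subsection{Gradient Methods under Decision-dependent Uncertainty}

The model, the estimator, and the algorithm studied here are those of \citet{HT}.
The estimator is a score-function estimator with a baseline, as in \citep{Williams}.
Lemma~\ref{lem:est} is the standard argument for such estimators, and we include it to keep the proof self-contained.
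More recently, \citet{HHST} analyzed a projected gradient method without momentum for the case of an unknown distribution map.
They assume bounds on second derivatives and deduce that the objective has a Lipschitz gradient.

\subsection{Proof Techniques for Non-convex Projected Gradient Methods}

Two lines of work are close to our proof.

\paragraph{Analyses of accelerated methods \citep{GL,LMS}.}
The closest one is that of \citet{GL}.
It combines the optimality conditions of both projections, under compatibility conditions on three stepsize sequences.
In the stochastic case, it also cancels a martingale term.
\citet{LMS} treat a different, deterministic method with one proximal step per iteration, and they too telescope the distances from an auxiliary sequence to a solution.
Both analyses distinguish the lower curvature of the objective from its upper curvature, and so give faster rates for nearly convex problems.
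Our proof does not give that refinement.
It is also absent from \eqref{eq:HT}, where both curvatures are set to $L_{Ef}$.

\paragraph{One-step inequalities \citep{BT,RSPS}.}
Lemma~\ref{lem:step} is a variant of the proximal gradient inequality of \citet[Lemma~2.3]{BT}.
A non-convex version with an inexact gradient is used by \citet{RSPS}.
The device of allowing an additive error in the smoothness inequality comes from \citet{DGN}.

\medskip
Comparing the new iterate with both the previous iterate and an optimal solution is the usual first move in these accelerated analyses.
\citet{GL} also use boundedness of the domain, to control the terms caused by negative curvature.
Our contribution is the observation that boundedness controls \emph{all} the distance terms within the constants of \eqref{eq:HT}, so the rest of the accelerated analysis can be omitted.

\section{Optimization Problem}

\subsection{Problem Definition}

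A price vector $\bx$ induces a distribution $D(\bx)$ of the demand $\bxi\in\Xi$, and $f(\bx,\bxi)$ is cost minus sales.
The problem is
\[
\mathrm{(P)}\qquad \min_{\bx\in\cC}\ F(\bx),
\qquad F(\bx):=\int_\Xi f(\bx,\bxi)\Pr(\bxi\mid\bx)\,d\nu(\bxi).
\]
Here $\Pr(\cdot\mid\bx)$ is the density of $D(\bx)$ with respect to $\nu$, which is counting measure for discrete demand and Lebesgue measure for continuous demand.

\subsection{Assumptions}

We use Assumptions 1 and 2 of \citet{HT}.
Their third assumption, on continuous demand, will not be needed.

\begin{assumption}\label{as:1}
There are constants $L_f$ and $M$ such that, on $\R^n\times\Xi$:
\begin{itemize}
\item[(i)] $f$ is continuous in $\bxi$, and is differentiable and $L_f$-Lipschitz in $\bx$;
\item[(ii)] $\Pr(\bxi\mid\bx)$ is positive and differentiable in $\bx$;
\item[(iii)] $\|\nabla_{\bx}\log\Pr(\bxi\mid\bx)\|\le M$.
\end{itemize}
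\end{assumption}

\begin{assumption}\label{as:2}
Both $\cC\subseteq\R^n$ and $\Xi$ are compact, and $\cC$ is convex.
\end{assumption}

Condition (i) makes $f$ jointly continuous, so we may define
\[
f_{\max}:=\max_{\cC\times\Xi}|f|,\qquad
H:=\max_{\bx\in\cC}\|\bx\|,\qquad
L_{Ef}:=L_f+f_{\max}M,\qquad
\sigma:=L_f+2f_{\max}M .
\]
We take $L_{Ef}>0$, as the stepsize in \eqref{eq:HT} requires.
By Lemma~\ref{lem:est} below, $F$ is differentiable at every point of $\cC$ and its gradient is bounded there.
In particular, (P) has an optimal solution $\bx^*$.

For $L>0$, let $\omega_L$ be the smallest number such that
\begin{equation}\label{eq:smooth}
\big|F(\bu)-F(\by)-\nabla F(\by)^\top(\bu-\by)\big|
\le \frac L2\|\bu-\by\|^2+\omega_L
\qquad\text{for all }\bu,\by\in\cC .
\end{equation}
This number is always finite and nonnegative, so \eqref{eq:smooth} is not an additional assumption.
If $\nabla F$ is $L$-Lipschitz on $\cC$, integration along the segment from $\by$ to $\bu$ gives $\omega_L=0$.

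\subsection{Application Examples}\label{sec:app}

\citet[Section~3.3]{HT} present three applications.
In multiproduct pricing and congestion pricing, $F$ is a finite sum of smooth functions.
In the truncated Gaussian model, $F$ is an integral over a compact box, and the integrand and its first two derivatives in $\bx$ are jointly continuous.
In each case $F$ is twice continuously differentiable, and $\omega_L=0$ whenever $L\ge\max_{\cC}\|\nabla^2F\|$.
This maximum may exceed $L_{Ef}$, so we leave $L$ as a free parameter below.

\section{Proposed Analysis}

\subsection{Preliminaries}

The Euclidean projection $\proj$ onto $\cC$ is nonexpansive and satisfies
\begin{equation}\label{eq:proj}
(\bv-\proj(\bv))^\top(\bu-\proj(\bv))\le0
\qquad\text{for all }\bv\in\R^n,\ \bu\in\cC .
\end{equation}

\begin{definition}[Gradient mapping and $\varepsilon$-stationarity]
For a stepsize $\beta>0$, let
\[
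\cG(\bx,\beta):=\frac1\beta\big(\bx-\proj(\bx-\beta\nabla F(\bx))\big).
\]
A random point $\hat{\bx}\in\cC$ is $\varepsilon$-stationary if $\E[\|\cG(\hat{\bx},\beta)\|^2]\le\varepsilon^2$, where $\beta$ is the stepsize of the algorithm.\footnote{\citet[Definition~4]{HT} allow any stepsize here. We fix the one used in their bound, since $\|\cG(\bx,\beta)\|\le 2H/\beta$ would otherwise make every feasible point $\varepsilon$-stationary.}
\end{definition}

Algorithm~\ref{alg} uses the estimator
\[
\bg(\bx,\bxi,\delta):=\nabla_{\bx}f(\bx,\bxi)+(f(\bx,\bxi)-\delta)\,\nabla_{\bx}\log\Pr(\bxi\mid\bx).
\]
For $L=L_{Ef}$, it is Algorithm~2 of \citet{HT} with the parameters of their Theorem~10.
Indeed, their weights are $\Gamma_k=2/(k(k+1))$, so their output index has $\Pr(R=k)$ proportional to $k(k+1)$.
They draw $R$ first and stop at iteration $R$, which gives the same output distribution.

\begin{algorithm}[ht]
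\caption{The method of \citet{HT}}\label{alg}
\begin{algorithmic}[1]
\Require $\bx_0=\bz_0\in\cC$, $\delta_1\in[-f_{\max},f_{\max}]$, $N\ge1$, $L>0$, $\tilde D>0$
\State Set $\alpha_k:=\frac2{k+1}$, $\beta:=\frac1{2L}$, $\lambda_k:=\frac{k\beta}2$, and $m_k:=\big\lceil\frac{\sigma^2k}{L\tilde D^2}\big\rceil$.
\For{$k=1,\dots,N$}
\State $\by_k\gets(1-\alpha_k)\bz_{k-1}+\alpha_k\bx_{k-1}$
\State Draw $\bxi^1,\dots,\bxi^{m_k}$ independently from $D(\by_k)$.
\State $\bg_k\gets\frac1{m_k}\sum_{\ell}\bg(\by_k,\bxi^\ell,\delta_k)$
\State $\bx_k\gets\proj(\bx_{k-1}-\lambda_k\bg_k)$ \label{line:x}
\State $\bz_k\gets\proj(\by_k-\beta\bg_k)$
\State $\delta_{k+1}\gets\frac k{k+1}\delta_k+\frac1{(k+1)m_k}\sum_{\ell}f(\by_k,\bxi^\ell)$
\EndFor
\State Draw $R\in[N]$ independently with $\Pr(R=k)=\frac{3k(k+1)}{N(N+1)(N+2)}$, and output $\by_R$.
\end{algorithmic}
\end{algorithm}

\subsection{Error of the Stochastic Gradient}

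The first lemma contains everything we need about the estimator.
All proofs are in Appendix~\ref{app}.

\begin{lemma}\label{lem:est}
Under Assumptions~\ref{as:1} and~\ref{as:2}, let $\bx\in\cC$ and $|\delta|\le f_{\max}$.
Then $F$ is differentiable at $\bx$, $\nabla F(\bx)=\E_{\bxi\sim D(\bx)}[\bg(\bx,\bxi,\delta)]$, and $\|\bg(\bx,\bxi,\delta)\|\le\sigma$ for all $\bxi\in\Xi$.
Consequently, the errors $\be_k:=\bg_k-\nabla F(\by_k)$ in Algorithm~\ref{alg} satisfy
\begin{equation}\label{eq:noise}
\E\big[\|\be_k\|^2\big]\le L\tilde D^2/k .
\end{equation}
\end{lemma}

\subsection{Inequality for One Projected Step}

The second lemma is deterministic.
It compares the result of an inexact projected gradient step with an arbitrary feasible point $\bu$.

\begin{lemma}\label{lem:step}
Under Assumptions~\ref{as:1} and~\ref{as:2}, let $\by\in\cC$, $\be\in\R^n$, $\beta=1/(2L)$, and $\bz:=\proj(\by-\beta(\nabla F(\by)+\be))$.
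Then, for every $\bu\in\cC$,
\begin{equation}\label{eq:step}
\tfrac56\|\cG(\by,\beta)\|^2
\le 4L\big(F(\bu)-F(\bz)\big)+10L^2\|\bu-\by\|^2+12\|\be\|^2+8L\omega_L .
\end{equation}
\end{lemma}

\subsection{Convergence of the Algorithm}

At iteration $k$, we use \eqref{eq:step} at $\bu=\bz_{k-1}$ with weight $k(k-1)$ and at $\bu=\bx^*$ with weight $2k$.
The function values telescope.
The distance and noise terms contribute $O(k)$, against a total weight of $k(k+1)$.
This gives the main theorem.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:1} and~\ref{as:2}, for all $L>0$, $\tilde D>0$, and $N\ge1$, Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:main}
\E\big[\|\cG(\by_R,\beta)\|^2\big]
\le\frac{96L^2(\|\bx^*\|^2+H^2)+44L\tilde D^2}{N+2}+10L\omega_L .
\end{equation}
If $\nabla F$ is $L$-Lipschitz on $\cC$, the last term is zero, and the output is $\varepsilon$-stationary as soon as
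\[
N\ge\frac{96L^2(\|\bx^*\|^2+H^2)+44L\tilde D^2}{\varepsilon^2}.
\]
In particular, if $\nabla F$ is $L_{Ef}$-Lipschitz on $\cC$ and $L=L_{Ef}$, then \eqref{eq:HT} holds.
\end{theorem}

In the last case, \eqref{eq:main} omits the term in $\|\bx_0-\bx^*\|$ from \eqref{eq:HT} and lowers the coefficient of $L_{Ef}\tilde D^2$ from $192$ to $44$.
The iteration count is that of \citep[Theorem~10]{HT} without its term of order $\varepsilon^{-2/3}$.
The proof uses line~\ref{line:x} only through the fact that $\bx_k\in\cC$.
Hence the theorem holds for arbitrary stepsizes $\lambda_k$, and indeed for any rule that selects $\bx_k\in\cC$ from the samples drawn so far.

\paragraph{Remark.}
The proof also covers the specialized method of \citep[Theorem~15]{HT}.
There $f(\bx,\bxi)=-s(\bx,\bxi)+c(\bxi)$ with $c$ continuous.
The gradient of the expected sales is computed exactly, while the estimator and the update of $\delta_k$ are applied to $c$ alone.
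Lemma~\ref{lem:est}, with $c$ in place of $f$, gives \eqref{eq:noise} for $\sigma=2M\max_\Xi|c|$, which matches the batch size of that theorem.
The proof of Theorem~\ref{thm:main} uses nothing else about $\bg_k$, so \eqref{eq:main} follows.

\subsection{Necessity of a Smoothness Condition}

The term $10L\omega_L$ cannot be deleted from \eqref{eq:main}.
Under the printed assumptions alone, the method may cycle forever.

\begin{example}\label{ex}
Let $\Xi$ be a single point, $\cC=[-\frac18,\frac18]$, and $f(x,\xi)=-\frac1{4\pi}\cos(4\pi x)$.
The assumptions hold with $L_f=1$ and $M=0$.
Thus $L=L_{Ef}=1$ gives $\beta=\frac12$ and $\lambda_k\ge\frac14$.
Start from $x_0=z_0=\frac18$.
Since $F'(\pm\frac18)=\pm1$ and $\cC$ has length $\frac14$, both $x_k$ and $z_k$ jump to the opposite endpoint in every iteration.
Hence each $y_k$ is an endpoint and $|\cG(y_k,\beta)|=\frac12$ for all $k$, whereas the right-hand side of \eqref{eq:HT} tends to $0$ as $N\to\infty$.
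\end{example}

The same failure occurs in a pricing model, and no absolute constant in place of $96$ repairs it.

\begin{proposition}\label{prop}
For every $N\ge100$, there are an instance of the multiproduct pricing problem of \citep[Section~3.3.1]{HT}, with $L_f$ and $M$ as specified there, and inputs $x_0$ and $\tilde D$, such that the left-hand side of \eqref{eq:HT} is at least $N/84$ times the right-hand side.
\end{proposition}

\section{Conclusion}

We derived the convergence bound of \citet{HT} from one projection inequality, without any analysis of the momentum sequence.
The bound is false under the printed assumptions, and it holds in full once $L_{Ef}$ is also a Lipschitz modulus of $\nabla F$.
In the three applications of Section~\ref{sec:app}, it suffices to run the method with a large enough $L$.
Since the proof allows any feasible $\bx_k$, one may choose this point by a heuristic and keep the guarantee.
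Whether this freedom leads to better prices in practice remains to be studied.

\appendix

\section{Proofs}\label{app}

\subsection{Proof of Lemma~\ref{lem:est}}

\begin{proof}
Assumption~\ref{as:1} gives $\|\bg(\bx,\bxi,\delta)\|\le L_f+2f_{\max}M=\sigma$.
Let $q(\bv,\bxi):=(f(\bv,\bxi)-\delta)\Pr(\bxi\mid\bv)$.
Then
\[
\int_\Xi q(\bv,\bxi)\,d\nu(\bxi)=F(\bv)-\delta,
\qquad
\nabla_{\bv}q(\bv,\bxi)=\bg(\bv,\bxi,\delta)\Pr(\bxi\mid\bv).
\]
For $\|\bv-\bx\|\le1$, conditions (i) and (iii) give $\|\bg(\bv,\bxi,\delta)\|\le\sigma+L_fM$ and $\Pr(\bxi\mid\bv)\le\exp(M)\Pr(\bxi\mid\bx)$.
So $\|\nabla_{\bv}q\|$ is bounded on this ball by a constant multiple of the integrable function $\Pr(\cdot\mid\bx)$.
By dominated convergence we may differentiate under the integral sign at $\bx$, which gives the formula for $\nabla F(\bx)$.

In Algorithm~\ref{alg}, convexity gives $\by_k\in\cC$ and, by induction, $|\delta_k|\le f_{\max}$.
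Conditionally on the earlier iterations, $\bg_k$ is therefore an average of $m_k$ independent vectors, each with mean $\nabla F(\by_k)$ and norm at most $\sigma$.
Hence $\E[\|\be_k\|^2]\le\sigma^2/m_k\le L\tilde D^2/k$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:step}}

\begin{proof}
Let $\bh:=2L(\by-\bz)$ and $\bb:=2L(\by-\bu)$, so that $\bb-\bh=2L(\bz-\bu)$.
For the projection that defines $\bz$, inequality \eqref{eq:proj} reads
\[
\nabla F(\by)^\top(\bb-\bh)\le(\bh-\be)^\top(\bb-\bh).
\]
Use \eqref{eq:smooth} at the base point $\by$ to bound $F(\bz)$ from above and $F(\bu)$ from below.
This gives
\begin{align*}
8L\big(F(\bz)-F(\bu)-2\omega_L\big)
&\le4\nabla F(\by)^\top(\bb-\bh)+\|\bh\|^2+\|\bb\|^2\\
&\le4(\bh-\be)^\top(\bb-\bh)+\|\bh\|^2+\|\bb\|^2\\
&\le5\|\bb\|^2-2\|\bh-\tfrac12\be\|^2+\tfrac32\|\be\|^2,
\end{align*}
where the last step is $4(\bh-\be)^\top\bb\le\|\bh-\be\|^2+4\|\bb\|^2$.
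Equivalently,
\begin{equation}\label{eq:half}
\|\bh-\tfrac12\be\|^2
\le4L\big(F(\bu)-F(\bz)\big)+10L^2\|\bu-\by\|^2+\tfrac34\|\be\|^2+8L\omega_L .
\end{equation}
Nonexpansiveness gives $\|\cG(\by,\beta)-\bh\|\le\|\be\|$, so $\|\cG(\by,\beta)\|\le\|\bh-\frac12\be\|+\frac32\|\be\|$.
Since $\frac56(s+t)^2\le s^2+5t^2$ for all real $s$ and $t$,
\[
\tfrac56\|\cG(\by,\beta)\|^2\le\|\bh-\tfrac12\be\|^2+\tfrac{45}4\|\be\|^2 .
\]
Together with \eqref{eq:half}, this proves \eqref{eq:step}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Let $\Delta_k:=\E[F(\bz_k)]-F(\bx^*)\ge0$ and $\rho:=H^2+(\|\bx^*\|+H)^2$.
All iterates lie in $\cC$, and $\by_k-\bz_{k-1}=\alpha_k(\bx_{k-1}-\bz_{k-1})$.
Hence $\|\bx^*-\by_k\|\le\|\bx^*\|+H$ and
\[
k(k-1)\|\bz_{k-1}-\by_k\|^2\le\frac{16k(k-1)}{(k+1)^2}H^2\le2kH^2,
\]
where the last inequality is $(k-3)^2\ge0$.
By \eqref{eq:noise}, we also have $k(k+1)\E[\|\be_k\|^2]\le2kL\tilde D^2$.

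Apply Lemma~\ref{lem:step} to $(\by,\be,\bz)=(\by_k,\be_k,\bz_k)$.
Add $k(k-1)$ times the inequality for $\bu=\bz_{k-1}$ to $2k$ times the inequality for $\bu=\bx^*$, and take expectations:
\begin{multline*}
k(k+1)\Big(\tfrac56\E\big[\|\cG(\by_k,\beta)\|^2\big]-8L\omega_L\Big)\\
\le4L\big((k-1)k\Delta_{k-1}-k(k+1)\Delta_k\big)+2k\big(10L^2\rho+12L\tilde D^2\big).
\end{multline*}
Sum over $k\in[N]$.
The first term on the right telescopes to $-4LN(N+1)\Delta_N\le0$, and $\sum_k2k=N(N+1)$.
Dividing by $\sum_kk(k+1)=N(N+1)(N+2)/3$ gives
\[
\tfrac56\E\big[\|\cG(\by_R,\beta)\|^2\big]
\le\frac{30L^2\rho+36L\tilde D^2}{N+2}+8L\omega_L .
\]
Finally, $2\|\bx^*\|H\le\frac32\|\bx^*\|^2+\frac23H^2$ implies $\rho\le\frac83(\|\bx^*\|^2+H^2)$.
Multiplying by $\frac65$ and rounding the constants up yields \eqref{eq:main}.
The remaining claims follow by setting $\omega_L=0$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop}}

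\begin{proof}
Let $\gamma:=10N\ge1000$.
Take one product, one buyer, zero cost, and $\cC=[1/\gamma,3/\gamma]$.
The demand $\xi\in\{0,1\}$ equals $1$ with the logit probability
\[
p(x)=\frac{e^{2-\gamma x}}{1+e^{2-\gamma x}},
\]
and $f(x,\xi)=-x\xi$.
Since $\frac{d}{dx}\log\Pr(\xi\mid x)=\gamma(p(x)-\xi)$, the assumptions hold with $L_f=1$ and $M=\gamma$.
These are the values in \citep[Proposition~1]{HT}.
Then $f_{\max}=H=3/\gamma$ and $L=L_{Ef}=4$, so $\beta=\frac18$ and $\lambda_k\ge\frac1{16}$.
Choose $x_0=\tilde D=1/\gamma$.

We have $F'(x)=p(x)\big(\gamma x(1-p(x))-1\big)$.
The second factor is increasing on $\cC$ and vanishes at $2/\gamma$, so $x^*=2/\gamma$.
The right-hand side of \eqref{eq:HT} is therefore
\begin{equation}\label{eq:rhs}
\frac{384}{\gamma^2}\left[\frac{16}{N(N+1)(N+2)}+\frac{54}N\right]
\le\frac{21120}{N\gamma^2}.
\end{equation}
At the endpoints of $\cC$,
\[
F'(1/\gamma)=-\frac{e^2}{(1+e)^2}<-0.3,
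\qquad
F'(3/\gamma)=\frac{2e-1}{(1+e)^2}>0.3 .
\]

Let $A$ be the event that $|g_k-F'(y_k)|\le\frac14$ for all $k\in[N]$.
By \eqref{eq:noise}, Markov's inequality, and a union bound, $\Pr(A)\ge1-64N/\gamma^2\ge0.99$.
Suppose that $A$ occurs and that $x_{k-1}=z_{k-1}$ is an endpoint.
Then $y_k$ is this endpoint, $-g_k$ points toward the other one, and $|g_k|\ge\frac1{20}$.
Before projection, both steps have length at least $\frac1{320}>2/\gamma$, so $x_k=z_k$ is the other endpoint.
By induction, every $y_k$ is an endpoint on $A$.

The exact gradient step from an endpoint also crosses $\cC$, so on $A$ we have $|\cG(y_k,\beta)|=8\cdot2/\gamma$ for all $k\in[N]$.
The left-hand side of \eqref{eq:HT} is thus at least $0.99\cdot256/\gamma^2>253/\gamma^2$.
Comparing with \eqref{eq:rhs} and using $253\cdot84>21120$ completes the proof.
\end{proof}

\end{document}
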